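# Averaging Weak Instrumental Variables Estimates Under Known First-Stage Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the average structural coefficient across $n$ independent just-identified instrumental variables models, each with concentration parameter at least $c^2$. When the first-stage signs are known, the best unbiased estimator is the average of the Andrews–Armstrong estimators, and for fixed $c$ its error is of order $\exp(-c\sqrt{2\log n})$. We show that this is far from optimal. The minimax error is $\exp\{-(\kappa+o(1))\sqrt c\,(\log n)^{3/4}\}$, where $\kappa$ is given by an extremal problem and satisfies $1\le\kappa<1.052$. Knowing the signs lowers the concentration parameter needed for consistency from order $1/\log n$ to order $1/(\log n)^3$, and requiring unbiasedness gives up all of this gain. We also give explicit estimators, find the exact polynomial rate when $c^2$ is proportional to $\log n$, and treat the case where no bound $c$ is known. The results are for normal reduced-form estimates with known variance.

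## 1 Introduction

Researchers often estimate the same instrumental variables (IV) model in many sites, cohorts or studies, and want the average of the resulting coefficients. Mean-unbiasedness seems especially valuable here, since noise averages out and bias does not. Andrews and Armstrong (2017), henceforth AA, showed that an unbiased IV estimator exists when the sign of the first stage is known. This paper asks whether averaging their estimator is a good way to use that sign, and if not, what the best way is.

Suppose there are $n$ sites, and that the first-stage $t$-statistic in each has mean at least $c$ in absolute value. Write $L=\log n$. Our main findings are as follows.

| | Worst-case mean absolute error, $c$ fixed | Uniformly consistent if and only if |
|---|---|---|
| Best estimator, signs unknown | $\exp\{-(1+o(1))\,cL^{1/2}\}$ | $c^2L\to\infty$ |
| Best unbiased estimator, signs known | $\exp\{-(\sqrt2+o(1))\,cL^{1/2}\}$ | $c^2L\to\infty$ |
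| Best estimator, signs known | $\exp\{-(\kappa+o(1))\,c^{1/2}L^{3/4}\}$ | $c^2L^3\to\infty$ |

Thus unbiased estimation uses the sign to improve a constant in the exponent, while optimal estimation uses it to change the power of $\log n$. When arbitrarily weak first stages are allowed, subject to a bound on their frequency, knowledge of the sign cubes the minimax rate.

The remainder of this section describes the target parameter, the model and earlier work. Section 2 studies the average of the unbiased estimators. Section 3 constructs better estimators, and Section 4 determines the minimax risk. Section 5 drops the assumption that $c$ is known. All proofs are in the appendix.

### 1.1 The Average Coefficient

Let $\beta_j$ and $\pi_j$ be the structural and first-stage coefficients in site $j$. Dividing the summed reduced forms by the summed first stages estimates $\sum_j\pi_j\beta_j/\sum_j\pi_j$, which gives more weight to sites where the instrument works well. Our target is instead $\bar\beta=n^{-1}\sum_j\beta_j$, whose weights do not depend on the instrument.

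The distinction matters whenever compliance and effects are related. It arises in multisite trials (Raudenbush, Reardon and Nomi 2012) and in reweighting local effects to a population (Aronow and Carnegie 2013).

### 1.2 Setting

For $j=1,\dots,n$ we observe independent reduced-form and first-stage estimates

$$
\begin{pmatrix}\xi_{1j}\\ \xi_{2j}\end{pmatrix}\sim N\left(\begin{pmatrix}\pi_j\beta_j\\ \pi_j\end{pmatrix},\Sigma\right),\qquad \Sigma=\begin{pmatrix}\sigma_1^2&\sigma_{12}\\ \sigma_{12}&\sigma_2^2\end{pmatrix},
$$

with $\Sigma$ known and positive definite. Let $\beta_0=\sigma_{12}/\sigma_2^2$ and $s_0=\sqrt{\det\Sigma}/\sigma_2^2$, and define

$$
x_j=\frac{\xi_{2j}}{\sigma_2},\qquad y_j=\frac{\xi_{1j}-\beta_0\xi_{2j}}{s_0\sigma_2},\qquad \mu_j=\frac{\pi_j}{\sigma_2},\qquad b_j=\frac{\beta_j-\beta_0}{s_0}.
$$

Then

$$
(x_j,y_j)'\sim N\big((\mu_j,\mu_jb_j)',I_2\big),
$$

and estimating $\bar\beta$ is equivalent to estimating $\bar b=n^{-1}\sum_jb_j$. The concentration parameter in site $j$ is $\mu_j^2$.

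We assume $|b_j|\le B$ for a fixed $B>0$. This is a bound on endogeneity, since the correlation between $\xi_{1j}-\beta_j\xi_{2j}$ and $\xi_{2j}$ is $-b_j/(1+b_j^2)^{1/2}$. For a set $S$ of possible first stages, the minimax risk is

$$
R_n(S)=\inf_{\hat b}\ \sup_{\mu_j\in S,\ |b_j|\le B}E|\hat b-\bar b|,
$$

where the infimum is over all estimators, possibly randomized. Known signs correspond to $S_+(c)=[c,\infty)$, and unknown signs to $S_\pm(c)=\{\mu:|\mu|\ge c\}$. We write $R_n^+(c)$ and $R_n^\pm(c)$ for the two risks. The bound $c>0$ may depend on $n$, with $c=O(\sqrt L)$ throughout.

Below, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$, and $\pi$ without a subscript is the usual constant. The distance from $z\in\mathbb C$ to $S$ is $d_S(z)$, and $d=d_{[0,\infty)}$. Constants $C$ may change from line to line and do not depend on $n$.

### 1.3 Related Literature

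Hirano and Porter (2015) show that unbiased IV estimation is impossible with an unrestricted first stage. AA obtain it under a sign restriction, building on Voinov and Nikulin (1993), and show that their estimator has no moment of order above one. Angrist and Kolesár (2024) observe that its unbiasedness balances opposite conditional biases in right-signed and wrong-signed samples. Section 2 quantifies what this implies for averages. The phenomenon is of the kind Feller (1945) found in unfavorable "fair" games.

Our methods draw on the literature on additive functionals of normal means, including Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Collier and Comminges (2019). Polyanskiy and Wu (2019) develop the duality between two-point lower bounds and sample-average estimators, and evaluate it by complex analysis in several problems. Our lower bound uses the same duality.

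The closest technical precedent is Carpentier, Delattre, Roquain and Verzelen (2021). They estimate the smallest of $n$ normal means, when it is shared by a fixed fraction of them, at rate $L^{-3/2}$, and contrast this with the two-sided scale $L^{-1/2}$. Their argument uses Chebyshev polynomials transplanted to a half-line. The scale $L^{-3/2}$, and the idea of exploiting a Chebyshev function at an endpoint, are therefore not new here. Their bounds hold up to multiplicative constants, and in our problem such constants enter the exponent of the risk, so we solve the underlying extremal problem with asymptotically no loss. We know of no earlier results on the minimax risk for $\bar\beta$ or on the rate for averages of the AA estimator.

## 2 Averaging the Unbiased Estimator

In our notation the AA estimator of $b_j$ is $y_j\tau_U(x_j)$, where $\tau_U=(1-\Phi)/\phi$ satisfies $E_\mu\tau_U(x)=1/\mu$ for $\mu>0$. Let

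$$
\hat b_U=\frac1n\sum_{j=1}^n y_j\tau_U(x_j),\qquad \Delta=\exp\left(c^2/2-c\sqrt{2L}\right).
$$

Let $R_n^U(c)$ be the supremum of $E|\hat b_U-\bar b|$ over $\mu_j\ge c$ and $|b_j|\le B$.

**Theorem 2.1.** *Among estimators of $\bar b$ that are unbiased on this parameter space, $\hat b_U$ has uniformly smallest risk. Moreover:*

*(a) If $c$ is bounded, then*
$$R_n^U(c)=(1+o(1))\,\big(B+E|B+Z/c|\big)\,\Delta .$$
*If in addition $\mu_j=c$ and $b_j=b$ for all $j$, then $(\hat b_U-b)/\Delta\to_p-b$.*

*(b) If $c=r\sqrt L$ with $0<r<\sqrt2$ fixed, then*
$$R_n^U(c)=n^{-\min\{1/2,\ \sqrt2r-r^2/2\}+o(1)}.$$

By part (a), the error of this exactly unbiased estimator is, to first order, a deterministic shrinkage toward $\beta_0$. Under homoskedasticity, $\beta_0$ is the weak-instrument limit of OLS. The explanation is that a fraction of about $\Delta$ of the mean of $\tau_U$ comes from values of $x$ too negative to be seen in $n$ draws.

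Part (b) is more favorable. Despite its infinite variance, $\hat b_U$ has risk $n^{-1/2+o(1)}$ once $c^2\ge(3-2\sqrt2)L\approx0.172L$.

## 3 Estimation with a Small Bias

Since the unbiased average behaves as though it were biased, it is natural to choose the bias deliberately. We first show how to obtain a prescribed relative bias, and then choose that bias using the sign restriction.

### 3.1 A Class of Estimators

Let $h$ be an entire function, real on $\mathbb R$, with $h(0)=1$. Define

$$
\tau_h(x)=E\left[\frac{1-h(x+iZ)}{x+iZ}\right],\qquad \hat b_h=\frac1n\sum_{j=1}^ny_j\tau_h(x_j).
$$

Computing $\tau_h$ takes a one-dimensional integral. The device of adding imaginary noise is from Stefanski (1989). For comparison, $\tau_U(x)=E[1/(x+iZ)]$ when $x>0$.

**Lemma 3.1.** *Let $S\subset\mathbb R$, and suppose that $|h(z)|\le N\exp\{\alpha d_S(z)^2/2\}$ on $\mathbb C$, where $0<\alpha<1$. If $\mu_j\in S$ and $|b_j|\le B$ for all $j$, then*

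$$
E\hat b_h-\bar b=-\frac1n\sum_jb_jh(\mu_j),\qquad \operatorname{sd}(\hat b_h)\le \frac{C(1+N)}{\sqrt n},
$$

*where $C$ depends only on $\alpha$ and $B$.*

We therefore want $h$ to be small on $S$, subject to a growth bound with $N$ somewhat below $\sqrt n$.

### 3.2 An Explicit Estimator

Let $P(z)=L^{3/2}z+Lz^2/2$.

**Lemma 3.2.** *For all $z\in\mathbb C$, $\ |\operatorname{Im}\sqrt{P(z)}|\le(L+d(z)^2)/2$.*

**Theorem 3.1.** *Let $0<\alpha<1$ and $0<c<2\sqrt L$, and set*

$$
h(z)=\frac{\cos\big(\alpha\sqrt{P(z-c)}\big)}{\cosh\big(\alpha\sqrt{cL^{3/2}-c^2L/2}\big)}.
$$

*If $\mu_j\ge c$ and $|b_j|\le B$ for all $j$, then*

$$
E|\hat b_h-\bar b|\le\frac{B+Cn^{-(1-\alpha)/2}}{\cosh\big(\alpha\sqrt{cL^{3/2}-c^2L/2}\big)}+\frac C{\sqrt n},
$$

*where $C$ depends only on $\alpha$ and $B$.*

To see where the power $3/4$ comes from, consider $\cos\big(\sigma\sqrt{(z-c)(z+\ell)}\big)$, a classical entire analogue of a Chebyshev polynomial. It is bounded by one at real points outside $(-\ell,c)$, and it equals $\cosh(\sigma\sqrt{c\ell})$ at zero. The variance bound allows $\sigma$ of order $\sqrt L$. If signs are unknown we need $\ell\le c$. If they are known, $\ell$ is limited only by the variance, and can be of order $\sqrt L$.

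For $c=r\sqrt L$ and $\alpha$ near one, Theorem 3.1 gives a rate exponent arbitrarily close to $\min\{1/2,\sqrt{r-r^2/2}\}$. This exceeds the exponent of $\hat b_U$ whenever the latter is below $1/2$. It reaches $1/2$ at $c^2=(3/2-\sqrt2)L$, exactly half the concentration parameter that $\hat b_U$ needs.

## 4 Bounds on the Attainable Risk

The optimal rate is governed by an extremal problem that involves neither $n$ nor $B$. Let $\mathcal V$ be the class of continuous subharmonic functions $u:\mathbb C\to[0,\infty)$ such that

$$
u=0\ \text{ on }[0,\infty),\qquad u(z)\le Q(z):=\frac{1+d(z)^2}2\ \text{ on }\mathbb C .
$$

For $r>0$, define $V(r)=\sup_{u\in\mathcal V}u(-r)$.

**Lemma 4.1.** *The limit $\kappa=\lim_{r\downarrow0}V(r)/\sqrt r$ exists, and*

$$
1\le\kappa\le2\left(\frac4{3\pi}\right)^{3/4}<1.052 .
$$

The following theorem is our main result.

**Theorem 4.1.** *(a) Suppose $c=o(\sqrt L)$. For every $\varepsilon>0$ there is a $C$ such that, for all large $n$,*

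$$
\left|\log\frac1{R_n^+(c)}-\kappa\,c^{1/2}L^{3/4}\right|\le\varepsilon\,c^{1/2}L^{3/4}+C,
$$

$$
\left|\log\frac1{R_n^\pm(c)}-cL^{1/2}\right|\le\varepsilon\,cL^{1/2}+C .
$$

*(b) If $c=r\sqrt L$ with $r>0$ fixed, then $R_n^+(c)=n^{-\min\{1/2,\,V(r)\}+o(1)}$.*

The estimator that attains $\kappa$ has the form $\hat b_h$, but its $h$ comes from an existence theorem. With $\alpha$ near one, the explicit estimator of Theorem 3.1 attains more than 95% of the optimal exponent in part (a).

**Corollary 4.1.** *Suppose $c$ is bounded. With known signs, a uniformly consistent estimator of $\bar b$ exists if and only if $c^2L^3\to\infty$. With unknown signs, one exists if and only if $c^2L\to\infty$. With known signs, $\hat b_U$ is uniformly consistent in probability if and only if $c^2L\to\infty$.*

The lower bounds rest on a feature of the IV model: at $\mu=0$, the distribution of the data does not depend on $b$. We find a signed mixture of permitted first stages that imitates $\mu=0$. Attaching this mixture to two different values of $b$, with opposite signs, changes $\bar b$ while leaving the distribution of the data almost unchanged.

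## 5 Unknown Instrument Strength

A researcher who knows the first-stage signs may not know $c$ or $B$. This does not affect the attainable exponent.

**Theorem 5.1.** *There is a sequence of estimators, depending on neither $c$ nor $B$, whose maximal risk over $\mu_j\ge c$ and $|b_j|\le B$ is $\exp\{-(\kappa+o(1))c^{1/2}L^{3/4}\}$ for every fixed $c,B>0$.*

There may also be no useful lower bound on the first stages. For fixed $A,\gamma>0$, suppose only that $|b_j|\le B$ and

$$
\#\{j:|\mu_j|\le t\}\le An\,t^\gamma\quad\text{for all }t>0. \tag{1}
$$

Let $K(s)=\int\cos(sv)\psi(v)\,dv$, where $\psi$ is a smooth probability density supported in $[-1/2,1/2]$.

**Theorem 5.2.** *Under (1), the minimax risk is of exact order $L^{-\gamma/2}$ when signs are unknown, and of exact order $L^{-3\gamma/2}$ when all $\mu_j$ are known to be positive. The latter rate is attained, for all $A$, $B$ and $\gamma$, by $\hat b_h$ with $h=K(\sqrt P)$. With all $\mu_j$ positive, the maximal risk of $\hat b_U$ is at least of order $L^{(1-\gamma)/2}$.*

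## 6 Conclusion

A known first-stage sign permits unbiased estimation in each site. When many weakly identified coefficients are averaged, however, the sign permits a strictly faster rate than any unbiased estimator attains.

Our comparisons are asymptotic in $\log n$, and we have not studied their accuracy for moderate $n$. Both $\tau_U$ and $\tau_h$ rely on normality far into the tails, so it would be useful to know how large each site must be for the results to carry over to non-normal errors. We also do not know whether $\kappa$ has a closed form.

## Appendix A: Proofs

We use standard properties of subharmonic functions, for which see Ransford (1995). We also use the one-variable case of Hörmander (1990, Theorem 4.4.2). It states that if $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\partial v/\partial\bar z=g$ has a distributional solution with

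$$
\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}. \tag{2}
$$

Integrals over $\mathbb C$ are with respect to area. We write $\operatorname{sinc}z=\sin z/z$. It is bounded in modulus by one on $\mathbb R$ and by $Ce^{|\operatorname{Im}z|}/(1+|z|)$ on $\mathbb C$.

### A.1 The Unbiased Average

**Proof of Theorem 2.1.** The mean vector of the data ranges over a set with nonempty interior in $\mathbb R^{2n}$, so the family is complete. Every unbiased estimator therefore has conditional mean $\hat b_U$ given the data, and the first claim follows from Jensen's inequality.

Let $a=\sqrt{2L}-c$, which tends to infinity in both (a) and (b), and let $p=\Phi(-\sqrt{2L})$. Then $np\to0$, and $\Pr_\mu(x<-a)\le p$ for $\mu\ge c$, with equality at $\mu=c$. Also,

$$
\Delta=e^{-ca-c^2/2},\qquad e^{a^2/2-ca-c^2/2}=n\Delta^2 .
$$

Write $\hat b_U=D_0+D_1$, where $D_1=n^{-1}\sum_jy_j\tau_U(x_j)1\{x_j<-a\}$. By unbiasedness,

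$$
\hat b_U-\bar b=(D_0-ED_0)+(D_1-ED_1).
$$

We first bound the variance of $D_0$. For $x\ge0$ we have $\tau_U(x)\le C/(1+x)$ and $1+\mu\le(1+x)(1+|x-\mu|)$. Hence $(1+\mu^2)E_\mu[\tau_U^2;x\ge0]\le C$. For $x<0$ and $\mu\ge c$,

$$
\tau_U(x)^2\phi(x-\mu)\le\sqrt{2\pi}\,e^{x^2/2+cx-\mu^2/2},\qquad (1+\mu^2)e^{-\mu^2/2}\le2(1+c^2)e^{-c^2/2}.
$$

Since $y_j$ is independent of $x_j$ and $Ey_j^2\le1+B^2\mu_j^2$, it follows that

$$
n\operatorname{Var}(D_0)\le C+C(1+c^2)e^{-c^2/2}\int_0^ae^{s^2/2-cs}\,ds .
$$

On $[0,a]$ the exponent is at most $s(a/2-c)$. Thus, uniformly over the parameter space,

$$
\operatorname{sd}(D_0)\le\begin{cases}C(n^{-1/2}+L^{-1/4}\Delta)=o(\Delta)&\text{in case (a)},\\ n^{o(1)}(n^{-1/2}+\Delta)&\text{in case (b)}.\end{cases} \tag{3}
$$

Next let

$$
t(\mu)=E_\mu[\tau_U;x<-a]=\int_{-\infty}^{-a}(1-\Phi(x))e^{\mu x-\mu^2/2}\,dx .
$$

Then $\Phi(a)\le\mu t(\mu)e^{\mu a+\mu^2/2}\le1$. In particular, $\mu t(\mu)\le\Delta$ for $\mu\ge c$, and $ct(c)=(1+o(1))\Delta$. The function $E|b+sZ|$ is even and convex in each of $b$ and $s$, so it is nondecreasing in $|b|$ and $|s|$. Therefore

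$$
|ED_1|\le B\Delta,\qquad E|D_1|\le E|B+Z/c|\,\Delta. \tag{4}
$$

Together, (3) and (4) give the upper bounds in (a) and (b).

Now take $\mu_j=c$ and $b_j=b$ for all $j$. Then $ED_1=(1+o(1))b\Delta$, while $\Pr(D_1\neq0)\le np\to0$. With (3), this gives the convergence in probability in (a). For $b=B$, consider the events that no site, or exactly one site, has $x_j<-a$. They give

$$
E|D_1-ED_1|\ge(1-p)^nED_1+(1-p)^{n-1}t(c)E|y_1|-np\,ED_1 .
$$

The right side is $(1+o(1))(B+E|B+Z/c|)\Delta$, which completes (a).

For (b), suppose that only site $j$ has $x_j<-a$. Conditional on all observations other than $y_j$, the error is normal with standard deviation $\tau_U(x_j)/n$. Summing over $j$,

$$
R_n^U(c)\ge\sqrt{2/\pi}\,(1-p)^{n-1}t(c)=n^{o(1)}\Delta .
$$

Finally, the submodel $\mu_j=c$, $b_j=b\in[-B,B]$ is a bounded normal mean problem with standard error $1/(c\sqrt n)$. The usual two-point bound gives

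$$
R_n^U(c)\ge R_n^+(c)\ge 1/(C\sqrt{nL}) \tag{5}
$$

whenever $c=O(\sqrt L)$. This completes (b). ∎

### A.2 The Estimators $\hat b_h$

**Proof of Lemma 3.1.** The function $F(z)=(1-h(z))/z$ is entire, and

$$
|F(z)|\le\frac{2}{1+|z|}\max_{|w-z|\le2}|1-h(w)| .
$$

This is immediate for $|z|\ge1$, and follows from the maximum principle for $|z|<1$. For $\mu\in S$ it implies

$$
(1+|\mu|)\,|F(\mu+w)|\le C(1+N)(1+|w|)e^{\alpha(|w|+2)^2/2}. \tag{6}
$$

Write $F(\mu+w)=\sum_kf_kw^k$, with $f_k$ real. By (6) and Cauchy's estimates, $\sum_k|f_k||w|^k=O(e^{\alpha'|w|^2/2})$ for some $\alpha'<1$. We may therefore take expectations term by term:

$$
\tau_h(x)=\sum_kf_kE(x-\mu+iZ)^k=\sum_kf_k\mathrm{He}_k(x-\mu).
$$

The Hermite polynomials $\mathrm{He}_k$ are orthogonal under $\phi$, with squared norms $k!$. Integrating in polar coordinates, as in Bargmann (1961), and using (6),

$$
\sum_kk!f_k^2=\frac1\pi\int|F(\mu+w)|^2e^{-|w|^2}\le\frac{C(1+N)^2}{(1+|\mu|)^2}.
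$$

The series thus converges in $L^2$, with $E_\mu\tau_h=F(\mu)$ and $E_\mu\tau_h^2=\sum_kk!f_k^2$. By independence of $x$ and $y$, we get $E[y\tau_h(x)]=b(1-h(\mu))$ and $E[y^2\tau_h(x)^2]\le C(1+N)^2$. Averaging over independent sites gives the result. ∎

**Proof of Lemma 3.2.** After rescaling $z$ by $\sqrt L$, the claim is that

$$
u_0(z):=|\operatorname{Im}\sqrt{z+z^2/2}|\le Q(z).
$$

Let $w=z^2+2z$, $s=\operatorname{Re}z$ and $\rho=|z|^2$. Then $4u_0^2=|w|-\operatorname{Re}w$ and $\operatorname{Re}w=2s^2-\rho+2s$. By the arithmetic–geometric mean inequality,

$$
|w|=\sqrt{\rho(\rho+4s+4)}\le\tfrac32\rho+\tfrac16(\rho+4s+4).
$$

Substituting,

$$
(1+\rho)^2-4u_0^2\ge(\rho-\tfrac13)^2+2(s+\tfrac13)^2\ge0 .
$$

This proves the claim for $s\le0$, where $d(z)^2=\rho$.

For $s\ge0$, $Q$ does not depend on $s$. By symmetry it suffices to show that $u_0$ decreases in $s$ when $s\ge0$ and $\operatorname{Im}z>0$. There $\operatorname{Im}w>0$, and both $z+1$ and the principal root $\sqrt w$ lie in the open first quadrant. The derivative $(\sqrt w)'=(z+1)/\sqrt w$ therefore has positive real part. Its square, $1+1/w$, has negative imaginary part. Hence $\operatorname{Im}(\sqrt w)'<0$, as required. ∎

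**Proof of Theorem 3.1.** Since cosine is even, $h$ is entire and real on $\mathbb R$. Its denominator $m$ is the value of its numerator at zero, so $h(0)=1$. On $[c,\infty)$ we have $|h|\le1/m$. Since $|\cos w|\le e^{|\operatorname{Im}w|}$, Lemma 3.2 shows that Lemma 3.1 applies with $S=[c,\infty)$ and $N=n^{\alpha/2}/m$. Adding the bias and the standard deviation gives the bound. ∎

### A.3 Reduction to an Extremal Problem

Call an entire function $H$ *feasible for* $(S,\alpha)$ if

$$
|H|\le1\ \text{ on }S,\qquad\log|H(z)|\le\frac\alpha2\big(L+d_S(z)^2\big)\ \text{ on }\mathbb C .
$$

Let $M(S,\alpha)\in[1,\infty)$ be the supremum of $|H(0)|$ over feasible $H$.

**Lemma A.1.** *Let $S$ be $S_+(c)$ or $S_\pm(c)$.*

*(i) For fixed $\alpha\in(0,1)$, $\ R_n(S)\le C/M(S,\alpha)+C/\sqrt n$.*

*(ii) Fix $\alpha>1$ and $B_1\in(0,B]$, and let $\lambda=(1+B_1^2)^{1/2}$. For all large $n$,*

$$
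R_n(S)\ge B_1\left(\frac1{8M(\lambda S,\alpha)}-\frac2{\sqrt n}\right).
$$

**Proof.** For (i), take a feasible $H$ with $|H(0)|\ge M/2$, and rotate it so that $H(0)>0$. Replacing $H(z)$ by $\{H(z)+\overline{H(\bar z)}\}/2$ makes it real on $\mathbb R$ and preserves feasibility. Apply Lemma 3.1 to $h=H/H(0)$, with $N=2n^{\alpha/2}/M$.

We prove (ii) in three steps.

*Step 1: a norm bound.* Let $S_1=\lambda S$. Let $G$ be the standard Cauchy distribution conditioned on $S_1$, and let $g=G*\phi$. Define $\|e\|^2=\int|e(x)|^2/g(x)\,dx$ and $\phi_z=\phi(\cdot-z)$. For real $m$, direct integration gives

$$
\int|\phi_z|^2/\phi_m=e^{|z-m|^2}.
$$

Given $z$, choose a unit interval $I\subset S_1$ containing a point of $S_1$ nearest to $z$. Then $1/G(I)\le C(1+|z|+c)^2$. By Jensen's inequality, $1/g\le G(I)^{-2}\int_I\phi_m^{-1}\,dG(m)$. Hence

$$
\|\phi_z\|\le C(1+|z|+c)\exp\{(d_{S_1}(z)+1)^2/2\}. \tag{7}
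$$

*Step 2: imitating a zero first stage.* Let $p=1/(2M(S_1,\alpha))$ and $\epsilon=1/(4\sqrt n)$. We claim that for large $n$ there is a finitely supported signed measure $\nu$ on $S_1$, with $|\nu|(S_1)\le1$, such that

$$
e:=\nu*\phi-p\phi\quad\text{satisfies}\quad\|e\|\le\epsilon. \tag{8}
$$

Suppose not. The functions $\nu*\phi$ form a symmetric convex set at distance at least $\epsilon$ from $p\phi$. By separation in Hilbert space, there is a real $T$ with $\int T^2g=1$ such that $f(z)=\int T\phi_z$ satisfies

$$
pf(0)\ge\epsilon+\sup_{S_1}|f| .
$$

By Cauchy–Schwarz, $\int|T\phi_z|\le\|\phi_z\|$. This is locally bounded in $z$, so $f$ is entire.

Let $H(z)=f(z)\operatorname{sinc}(z)/(pf(0))$. Then $|H|\le1$ on $S_1$. By (7) and $|\operatorname{Im}z|\le d_{S_1}(z)$,

$$
|H(z)|\le C\sqrt n\,(1+c)\exp\{d_{S_1}(z)^2/2+2d_{S_1}(z)\}.
$$

Since $\alpha>1$ and $c=O(\sqrt L)$, $H$ is feasible for $(S_1,\alpha)$ when $n$ is large. But $H(0)=1/p=2M(S_1,\alpha)$, a contradiction. This proves (8). Cauchy–Schwarz also gives $|\nu(S_1)-p|=|\int e|\le\epsilon$.

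*Step 3: two priors.* Let $W=\frac12\{|\nu|+(2-|\nu|(S_1))G\}$. This is a probability measure, and $W\pm\nu/2\ge G/2$. For $\sigma=\pm1$, define a distribution of $(m,\ell)\in S_1\times\{-1,1\}$ by

$$
\Pi_\sigma(dm,\ell)=\tfrac12\,(W+\sigma\ell\nu/2)(dm).
$$

Draw the sites independently from $\Pi_\sigma$, setting $\mu=m/\lambda\in S$ and $b=\ell B_1$. The prior mean of $b$ is $\theta_\sigma=\sigma B_1\nu(S_1)/2$.

Given $(m,\ell)$, the observation $X=(x,y)'$ has mean $mv_\ell$, where $v_\ell=(1,\ell B_1)'/\lambda$ is a unit vector. Let $w_\ell$ be a unit vector orthogonal to $v_\ell$. The marginal density of $X$ is

$$
q_\sigma(X)=\tfrac12\sum_\ell\big[(W+\sigma\ell\nu/2)*\phi\big](v_\ell'X)\,\phi(w_\ell'X).
$$

The product $\phi(v_\ell'X)\phi(w_\ell'X)$ does not depend on $\ell$. The term $p\phi$ in $\nu*\phi=p\phi+e$ therefore cancels from the difference, leaving

$$
q_1(X)-q_{-1}(X)=\tfrac12\sum_\ell\ell\,e(v_\ell'X)\,\phi(w_\ell'X).
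$$

For each $\ell$ we have $q_{-1}(X)\ge\frac14g(v_\ell'X)\phi(w_\ell'X)$. The triangle inequality and (8) then give

$$
\chi^2(q_1,q_{-1})\le4\epsilon^2=1/(4n).
$$

The $\chi^2$ divergence between the $n$-fold products is thus at most $e^{1/4}-1$, and their total variation distance is less than $1/2$. Consequently every estimator satisfies

$$
\max_\sigma E_\sigma|\hat b-\theta_\sigma|\ge\tfrac14|\theta_1-\theta_{-1}|\ge\tfrac14B_1(p-\epsilon).
$$

Since $E_\sigma|\bar b-\theta_\sigma|\le B_1/\sqrt n$, part (ii) follows. ∎

### A.4 Solution of the Extremal Problem

**Proof of Lemma 4.1.** Let $u\in\mathcal V$. The subharmonic function $u(-w^2)$ vanishes on the imaginary axis and is at most one on the unit disc. On the right half-disc it is therefore at most $\frac4\pi\operatorname{Re}\arctan w$, the harmonic measure of the arc. Since $u(\cdot+s)\in\mathcal V$ for every $s\ge0$, this gives

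$$
u(z)\le\frac4\pi\operatorname{artanh}\sqrt{d(z)}\qquad\text{when }d(z)<1. \tag{9}
$$

*Existence of the limit.* By (9), $u<1/2$ on $|z|\le1/9$. On the slit disc $\{|z|<1/9\}\setminus[0,\infty)$, replace $u$ by the harmonic function with the same boundary values. The resulting function $\tilde u\ge u$ is continuous and subharmonic. It is at most $1/2\le Q$ on the slit disc, so $\tilde u\in\mathcal V$.

By odd reflection, $\tilde u(-w^2)$ extends from the right half of $|w|<1/3$ to a harmonic function on that disc, bounded by $1/2$. Interior derivative estimates give a number $k(u)$, bounded uniformly in $u$, and an absolute constant $C$ such that

$$
|\tilde u(-w^2)-k(u)\operatorname{Re}w|\le C|w|\operatorname{Re}w\qquad(|w|\le1/6,\ \operatorname{Re}w\ge0).
$$

Since $V(r)=\sup_u\tilde u(-r)$, it follows that $V(r)/\sqrt r\to\kappa:=\sup_uk(u)$. It also follows that

$$
\text{for each }k<\kappa,\text{ some }u\in\mathcal V\text{ satisfies }u(z)\ge k\operatorname{Re}\sqrt{-z}\text{ near }0. \tag{10}
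$$

Here and below, $\sqrt{-z}$ is taken with nonnegative real part.

*Lower bound.* Consider $u_0$ from the proof of Lemma 3.2. Away from $0$ and $-2$ it is locally the maximum of two harmonic functions, and at those two points it attains its minimum. It is thus subharmonic, and it belongs to $\mathcal V$. Hence $V(r)\ge\sqrt{r-r^2/2}$ for $r<2$, and $\kappa\ge1$.

*Upper bound.* For $\rho>0$, let $z(w)=-\rho\sin^2w/\cos w$ on the strip $0\le\operatorname{Re}w\le\pi/4$. The left edge maps into $[0,\infty)$. On the right edge, $|z(\pi/4+is)|^2=\frac12\rho^2\cosh2s$. Every $u\in\mathcal V$ therefore satisfies

$$
u(z(w))\le\operatorname{Re}\left(\frac2\pi w+\frac{\rho^2}4\sin2w\right)
$$

on both edges. The left side is $O(e^{2|\operatorname{Im}w|})$, while the critical growth for a strip of this width is $e^{4|\operatorname{Im}w|}$. By the Phragmén–Lindelöf principle, the inequality holds throughout the strip. Taking the supremum over $u$ and letting $w\downarrow0$ gives $\kappa\sqrt\rho\le2/\pi+\rho^2/2$. Now set $\rho^2=4/(3\pi)$. ∎

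The next lemma turns members of $\mathcal V$ into entire functions with asymptotically no loss.

**Lemma A.2.** *Fix $u\in\mathcal V$, $z_*\in\mathbb R$, $\rho,\eta>0$ and $\theta>1$. The following holds for all sufficiently large $\Lambda$. Let $z_0$ be real with $|z_0-z_*|\le\rho/2$, and let $f$ be entire with*

$$
\log|f|\le\Lambda u\ \text{ on }|z-z_*|\le2\rho,\qquad\log|f|\le\Lambda(u-\eta)\ \text{ on }\rho\le|z-z_*|\le2\rho .
$$

*Then there is an entire $H$ with $H(z_0)=f(z_0)/2$, $|H|\le1$ on $[0,\infty)$, and $\log|H|\le\theta\Lambda Q$ on $\mathbb C$.*

**Proof.** Take a smooth $\chi:\mathbb C\to[0,1]$ that equals one on $|z-z_*|\le\rho$ and is supported in $|z-z_*|\le2\rho$. Apply (2) with $g=f\,\partial\chi/\partial\bar z$ and $\varphi=2\Lambda u+2\log|z-z_0|$. This gives a function $v$ such that $\chi f-v$ is entire and

$$
\int\frac{|v|^2e^{-2\Lambda u}}{|z-z_0|^2(1+|z|^2)^2}\le Ce^{-2\eta\Lambda}.
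$$

In particular $v$ is smooth, and finiteness of the integral forces $v(z_0)=0$.

Choose $\delta\in(0,1)$ so that $(1+\delta)^2<\theta$ and, using (9), so that $u\le\eta/2$ wherever $d\le\delta$. Let $\Omega_z$ be the disc of radius $\delta$ about $z$. The Cauchy–Pompeiu formula, averaged over radii, gives

$$
|v(z)|\le C\delta^{-1}\|v\|_{L^2(\Omega_z)}+C\delta\sup_{\Omega_z}|g|\le C(1+|z|)^3\exp\Big\{\Lambda\big(\sup_{\Omega_z}u-\eta\big)\Big\}.
$$

The constants do not depend on $\Lambda$, $f$ or $z_0$.

Set $H(z)=\frac12\{\chi(z)f(z)-v(z)\}\operatorname{sinc}^3(z-z_0)$, so that $H(z_0)=f(z_0)/2$. On $[0,\infty)$ we have $|\chi f|\le1$. Hence $|H|\le\frac12(1+Ce^{-\eta\Lambda/2})\le1$ there for large $\Lambda$. On all of $\mathbb C$ we have $\sup_{\Omega_z}u\le(1+\delta)^2Q(z)$ and $|\operatorname{Im}z|\le Q(z)$. Hence

$$
\log|H|\le C+\{3+(1+\delta)^2\Lambda\}Q .
$$

Since $Q\ge1/2$, this is at most $\theta\Lambda Q$ for large $\Lambda$. ∎

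**Lemma A.3.** *Fix $\alpha>0$.*

*(i) For $\lambda\ge1$, $\ \log M(S_+(\lambda c),\alpha)\le\alpha\lambda^2L\,V(c/\sqrt L)$.*

*(ii) If $c=o(\sqrt L)$ and $0<k<\kappa$, then $M(S_+(c),\alpha)\ge\frac14\exp(\alpha k\,c^{1/2}L^{3/4})$ for large $n$.*

*(iii) If $c=r\sqrt L$ and $0<k<V(r)$, then $M(S_+(c),\alpha)\ge\frac12n^{\alpha k}$ for large $n$.*

*(iv) With $\zeta=1+c^2/L$, $\ \cosh(\alpha c\sqrt L/\zeta)\le M(S_\pm(c),\alpha)\le\exp(\alpha\zeta c\sqrt L)$.*

**Proof.** (i) If $H$ is feasible for $(S_+(\lambda c),\alpha)$, then

$$
u(z)=(\alpha\lambda^2L)^{-1}\log^+\big|H(\lambda c+\lambda\sqrt L\,z)\big|
$$

belongs to $\mathcal V$. Evaluate it at $z=-c/\sqrt L$.

(ii) Choose $\theta>1$ and $k_1$ with $\theta k<k_1<\kappa$. Take $u$ as in (10) for $k_1$. Let $\Lambda=\alpha L/\theta$ and

$$
f(z)=\cosh(\Lambda\theta k\sqrt{-z})\,e^{-\Lambda z},
$$

which is entire. Near zero,

$$
u-\Lambda^{-1}\log|f|\ge(k_1-\theta k)\operatorname{Re}\sqrt{-z}+\operatorname{Re}z .
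$$

The right side is continuous and does not depend on $n$. It is positive when $\operatorname{Re}z>0$. When $\operatorname{Re}z\le0$ it is at least $(k_1-\theta k)\sqrt{|z|/2}-|z|$. It is therefore positive on some punctured disc $0<|z|\le2\rho$, and at least some $\eta>0$ on $\rho\le|z|\le2\rho$.

Apply Lemma A.2 with $z_*=0$ and $z_0=-c/\sqrt L$. The function $H((z-c)/\sqrt L)$ is feasible for $(S_+(c),\alpha)$. Its value at zero is $f(z_0)/2\ge\frac14\exp(\alpha kc^{1/2}L^{3/4})$.

(iii) Choose $\theta>1$ and $u\in\mathcal V$ with $u(-r)>\theta k$. By continuity of $u$, Lemma A.2 applies with $\Lambda=\alpha L/\theta$, $z_*=z_0=-r$ and the constant function $f=e^{\Lambda\theta k}=n^{\alpha k}$. Rescale as in (ii).

(iv) Let $S=S_\pm(c)$, $t=\operatorname{Im}z$ and $\omega(z)=|\operatorname{Im}\sqrt{z^2-c^2}|$. The function $\omega$ is harmonic off $S$, vanishes on $S$, and has $\omega(0)=c$. Since $2\omega^2=|z^2-c^2|-\operatorname{Re}(z^2-c^2)$, we have $t^2\le\omega^2\le t^2+c^2$. The same bounds hold for $d_S^2$.

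For the lower bound, let $H=\cos\{(\alpha\sqrt L/\zeta)\sqrt{z^2-c^2}\}$. Then $|H|\le1$ on $S$, and

$$
\log|H|\le\frac{\alpha}{2\zeta}(L+\omega^2)\le\frac\alpha2(L+t^2).
$$

So $H$ is feasible, and $H(0)=\cosh(\alpha c\sqrt L/\zeta)$.

For the upper bound, any feasible $H$ satisfies $\log|H|\le\alpha\zeta L$ on the strip $|t|\le\sqrt L$. On the open strip with $S$ removed, $\log|H|-\alpha\zeta\sqrt L\,\omega$ is subharmonic and bounded above. It is nonpositive at every finite boundary point. By the extended maximum principle it is nonpositive at zero. ∎

**Proof of Theorem 4.1.** Suppose first that $c=o(\sqrt L)$. By Lemma 4.1,

$$
LV(c/\sqrt L)=(\kappa+o(1))c^{1/2}L^{3/4}.
$$

By Lemma A.3(i) and (iv), every $M$ appearing in Lemma A.1 is then $n^{o(1)}$. The $n^{-1/2}$ terms in that lemma are therefore negligible. For fixed $0<\alpha_0<1<\alpha_1$ and $B_1\in(0,B]$, we obtain, for large $n$,

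$$
\log M(S,\alpha_0)-C\le\log\frac1{R_n(S)}\le\log M(\lambda S,\alpha_1)+C .
$$

Insert the bounds of Lemma A.3(i), (ii) and (iv). Choosing $\alpha_0,\alpha_1$ close to one, $k$ close to $\kappa$, and $B_1$ small enough that $\lambda$ is close to one gives part (a).

For part (b), the upper bound on the risk follows from Lemmas A.1(i) and A.3(iii), with $\alpha\uparrow1$ and $k\uparrow V(r)$. If $V(r)<1/2$, the lower bound follows from Lemmas A.1(ii) and A.3(i), with $\alpha\lambda^2\downarrow1$. If $V(r)\ge1/2$, it follows from (5). ∎

**Proof of Corollary 4.1.** Estimators can be truncated to $[-B,B]$, so a uniformly consistent estimator exists if and only if the minimax risk tends to zero. The first two claims then follow from Theorem 4.1(a).

For the third, $\Delta\to0$ if and only if $c^2L\to\infty$. If $\Delta\to0$, uniform consistency follows from (3), $|ED_1|\le B\Delta$ and $\Pr(D_1\ne0)\le np$. Otherwise it fails, by the convergence in probability in Theorem 2.1(a) with $b=B$. ∎

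### A.5 Unknown Instrument Strength

**Proof of Theorem 5.1.** The lower bound is Theorem 4.1(a). For the upper bound we use the method of Lepski (1990). Fix an integer $J\ge2$, and for $l=1,\dots,J^2$ let

$$
c_l=l/J,\qquad\delta_l=\exp\{-(\kappa-1/J)c_l^{1/2}L^{3/4}\}.
$$

Use Lemma A.3(ii) in the construction of Lemma A.1(i), with $\alpha$ close to one. For large $n$ this gives estimators $\hat b_l$ with bias at most $J\delta_l$ and standard deviation $O(n^{-\epsilon})$, for some $\epsilon>0$, whenever $\mu_j\ge c_l$ and $|b_j|\le J$ for all $j$.

Let $\hat l$ be the largest $l$ such that $|\hat b_l-\hat b_m|\le4J\delta_m$ for all $m\le l$. Report $\hat b_{\hat l}$, truncated to $[-J,J]$.

Suppose all $\mu_j\ge c_l$ and $B\le J$. Since $\delta_m=n^{-o(1)}$, Chebyshev's inequality shows that $|\hat b_m-\bar b|\le2J\delta_m$ for all $m\le l$, except on an event of probability $O(n^{-\epsilon})$. Off that event, $\hat l\ge l$ and the error is at most $6J\delta_l$. The risk is thus at most $7J\delta_l$, for every $l$, once $n$ exceeds some $n_J$.

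Finally, let $J=J_n\to\infty$ slowly enough that $n\ge n_{J_n}$ and $J_n\le L$, and apply the bound with $l=\lfloor cJ_n\rfloor$. ∎

**Proof of Theorem 5.2.** The function $K$ is even and entire, with $K(0)=1$ and $|K(s)|\le e^{|\operatorname{Im}s|/2}$. On $\mathbb R$ it satisfies $|K(s)|\le C_q(1+s^2)^{-q}$ for every $q$.

By Lemma 3.2, $h=K(\sqrt P)$ satisfies the conditions of Lemma 3.1 with $S=[0,\infty)$, $\alpha=1/2$ and $N=n^{1/4}$. The standard deviation of $\hat b_h$ is therefore $O(n^{-1/4})$. For $q>\gamma$, integration by parts and (1) bound its bias by

$$
\frac Cn\sum_j(1+L^{3/2}\mu_j)^{-q}\le C\int_0^\infty\frac{t^\gamma L^{3/2}}{(1+L^{3/2}t)^{q+1}}\,dt\le CL^{-3\gamma/2}.
$$

With unknown signs, the same argument applied to $h(z)=K(\sqrt L\,z)$ and $S=\mathbb R$ gives $CL^{-\gamma/2}$.

For the lower bounds, let $c\to0$ and $m=\lfloor Anc^\gamma\rfloor$. Let the first $m$ sites range over $S\times[-B,B]$, where $S$ is $S_+(c)$ or $S_\pm(c)$. Fix the remaining sites at $\mu=A^{-1/\gamma}$ and $b=0$. For large $n$ all these configurations satisfy (1), so the minimax risk is at least $(m/n)R_m(S)$.

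Take $c=L^{-3/2}$ for known signs. Since $c\le(\log m)^{-3/2}$ and the risk is nonincreasing in $c$, Theorem 4.1(a) shows that $R_m^+(c)$ is bounded away from zero. The minimax risk is thus at least of order $c^\gamma=L^{-3\gamma/2}$. For unknown signs, argue in the same way with $c=L^{-1/2}$.

For $\hat b_U$, take $S=S_+(c)$ with $c=L^{-1/2}$. The last $n-m$ sites add an independent error with mean zero. By Jensen's inequality, the maximal risk is at least $(m/n)R_m^U(c)$. By monotonicity in $c$ and Theorem 2.1(a), $R_m^U(c)$ is at least of order $\sqrt L$. This gives the order $L^{(1-\gamma)/2}$. ∎
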